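\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Minimal Forecast Memory for Stability\\ under Real-Time Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under real-time pricing, the demand forecast of the system operator determines the price, and hence the demand itself. We ask how many past demands a forecast must read in order to stabilize this loop. The market has a single bus, an unknown nonincreasing demand curve that may have inelastic ranges, and a known bound $\theta\geq1$ on its maximal relative price-elasticity. The forecast is any fixed function of the last $n$ demands, with no access to past prices or to a clock. We show that the least $n$ that globally stabilizes all such markets is $\log_2\theta+O(1)$. Linear and smooth forecasts are known to need order $\sqrt{\theta}$ demands even for local exponential stability. Our forecasts are discontinuous: they bisect, and recover their own past actions from the response of the consumers. With $O(\log\log\theta)$ further demands, a second construction tolerates time-varying elasticity and keeps volatility within a constant multiple, depending on $\theta$, of the size of the disturbances.
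\end{abstract}

\begin{IEEEkeywords}
Real-Time Pricing, Volatility, Demand Prediction, Limits of Feedback.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{B}{atteries}, vehicle chargers and other loads that switch at a price threshold can make the demand for electricity far more sensitive to price than the supply. Real-time pricing places this sensitivity inside a feedback loop. The operator predicts demand from its recent history and announces the marginal cost of serving the prediction. The reaction of the consumers then becomes part of the history. The predictor is therefore the controller of the market, whether or not it was designed as one.

Roozbehani, Dahleh and Mitter \cite{RDM} model this loop with a prediction that is a function of finitely many past demands. When the prediction is the latest demand, they prove stability provided that the Maximal Relative Price-Elasticity (MRPE) of demand to supply is below one. They also report that linear autoregressive predictors did not achieve global stability in their simulations once the MRPE exceeded $1.05$. Their model, however, admits an arbitrary function of the window. This suggests a question: how much elasticity can the best such function withstand?

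In this paper we show that the answer for a window of length $n$ is $2^n$, up to a constant factor. On a single bus with nonincreasing demand, no predictor stabilizes all markets with MRPE at most $2^n-1$. Conversely, for each $\theta\geq1$ we construct a discontinuous predictor with memory $\lceil\log_2\theta\rceil+76$ that makes every undisturbed market with MRPE at most $\theta$ globally exponentially stable. A second predictor, with memory $\log_2\theta+O(\log\log\theta)$, also handles bounded disturbances and arbitrary variation of the elasticity in time. The lower bound uses a demand curve with inelastic ranges. For smooth, strictly decreasing demand and $\theta>2^n-1$, it persists under arbitrarily small disturbances, and without disturbances if the predictor is continuous.

That averaging can stabilize a cobweb market is classical \cite{Nerlove,Carlson}. The closest prior results concern delayed feedback control. Dmitrishin et al.\ \cite{DKKS,DHKKS} consider weights $a_1,\dots,a_n$ with sum one, and require $z^n+k\sum_j a_jz^{n-j}$ to have all its roots in the open unit disc for every $k\in(0,\theta)$. They prove that the supremum of the achievable $\theta$ is
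\begin{equation}
\cot^2\frac{\pi}{2(n+1)}.\label{eq:linear}
\end{equation}
By linearization, a continuously differentiable predictor therefore needs $n\geq\frac{\pi}{2}\sqrt{\theta}-1$ for local exponential stability. Our predictors use exponentially less memory, and their guarantee is global. Saari \cite{Saari} proved that iterative price mechanisms with finite information cannot be effective in all exchange economies. We study a narrower class of markets, for which the amount of information becomes the issue. Our lower bound shares the aim of \cite{XieGuo,TM}, which is to limit all feedback laws at once. Here, though, there is no quantized channel: the demands are real numbers, recorded exactly.

The constructions borrow several ideas: zooming from quantized control \cite{BL}, synchronization patterns and lexicographic indexing from coding theory \cite{Gilbert,Cover}, recovery from arbitrary states from distributed computing \cite{Dijkstra}, and signalling through patterns of play from games with bounded recall \cite{HM}. The new difficulty is that the predictor can write to its own memory only through the unknown demand curve.

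Section \ref{sec:prelim} describes the model. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} constructs the two predictors. Section \ref{sec:disc} discusses the cost of short memory, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Market Structure}

We use the ex-ante model of \cite{RDM}, without network constraints. The operator predicts a demand $\hat q$ and announces the price $\lambda=\dot c(\hat q)$, where $\dot c$ is the increasing marginal cost. The consumers draw $D(\lambda)$, possibly multiplied by a disturbance. Let $s_t$ and $d_t$ be the logarithms of the predicted and the actual demand. The closed loop is
\begin{equation}
d_t=F(s_t)+u_t,\qquad s_t=\phi(d_{t-1},\dots,d_{t-n}),\qquad t\geq1,\label{eq:loop}
\end{equation}
where $F(s)=\log D(\dot c(e^s))$ and $|u_t|\leq\kappa$. The \emph{window} at time $t$ is $(d_{t-n+1},\dots,d_t)$. The window at time $0$ is arbitrary.

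The slope of $F$ is the ratio of the price-elasticity of demand to that of supply, so the MRPE is the Lipschitz constant of $F$. We write $\mathcal F_\theta$ for the class of nonincreasing $\theta$-Lipschitz maps $F:\mathbb R\to\mathbb R$. Each has a unique fixed point $\bar d$, at which the market clears. We call $F$ \emph{regular} if it is continuously differentiable and $\sup\dot F<0$. A regular $F$ arises from cost and value functions satisfying Assumption I of \cite{RDM}: take $c(q)=q^2/2$, and let the marginal value be the inverse of $D(\lambda)=e^{F(\log\lambda)}$.

\subsection{Basic Definitions}

\begin{definition}
\textbf{Predictor:} A predictor with memory $n$ is any map $\phi:\mathbb R^n\to\mathbb R$ with $\phi(x,\dots,x)=x$ for all $x$. It \emph{stabilizes} $\mathcal F_\theta$ if, for every $F\in\mathcal F_\theta$ and $u\equiv0$, the window $(\bar d,\dots,\bar d)$ is globally asymptotically stable. We denote by $N(\theta)$ the least memory of such a predictor.
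\end{definition}

The condition on constant windows makes the clearing point an equilibrium. The choice $s_{t+1}=d_t$ is called \emph{persistence}. We measure the initial error by $E=\max_{-n<t\leq0}|d_t-\bar d|$.

\begin{definition}
\textbf{Volatility} \cite{RDM}\textbf{:} The incremental aggregate and mean volatility of a sequence $x$ are
\[
\mathcal V(x)=\sum_{t\geq1}|x_{t+1}-x_t|,\qquad
\overline{\mathcal V}(x)=\limsup_{L\to\infty}\frac1L\sum_{t=1}^{L}|x_{t+1}-x_t|.
\]
\end{definition}

Applied to $d$ and $s$, these are the log-scaled volatilities of demand and of scheduled supply.

\section{A Limit on All Predictors}\label{sec:lower}

The unfavorable market consists of a block of load that switches off over a narrow range of prices. Unless the price falls in that range, each observation carries one bit.

\begin{theorem}\label{thm:lower}
Let $\phi$ be a predictor with memory $n$, and put $M=2^n-1$. Let $a<b$.
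\begin{enumerate}
\item[(i)] If $(1-\theta/M)(b-a)\leq2\kappa$, there are $F\in\mathcal F_\theta$ and a disturbance bounded by $\kappa$ for which (\ref{eq:loop}) has a periodic solution with $d_t\in\{a,b\}$ and $\overline{\mathcal V}(d)\geq(b-a)/n$. In particular, $\phi$ does not stabilize $\mathcal F_M$.
\item[(ii)] If $\theta>M$, then for every $\kappa>0$ the map $F$ can be chosen regular. If in addition $\phi$ is continuous, some regular $F\in\mathcal F_\theta$ has a nonconvergent solution with $u\equiv0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The set $V=\phi(\{a,b\}^n)$ has at most $M+1$ points and contains $a$ and $b$. Hence it misses an interval $(\alpha,\beta)\subset(a,b)$ of length $(b-a)/M$. Define a recursion on $\{a,b\}^n$ by setting $d_t=b$ if $s_t\leq\alpha$, and $d_t=a$ if $s_t\geq\beta$. It has a periodic solution because its state space is finite. After $n$ equal demands the forecast equals their value, so the next demand is the other one. Thus $\overline{\mathcal V}(d)\geq(b-a)/n$.

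Put $\gamma=\min\{\kappa,(b-a)/2\}$. Let $F$ equal $b-\gamma$ on $(-\infty,\alpha]$, equal $a+\gamma$ on $[\beta,\infty)$, and be affine in between. Its Lipschitz constant is $M(b-a-2\gamma)/(b-a)\leq\theta$, and the periodic sequence solves (\ref{eq:loop}) with $u_t=\pm\gamma$. This proves (i).

For (ii), choose $\delta>0$ with $\theta(\beta-\alpha-2\delta)>b-a$. Take the ramp from $b$ to $a$ over $[\alpha+\delta,\beta-\delta]$, smooth it, and add a small negative slope. For any $\varepsilon>0$ this gives a regular $F\in\mathcal F_\theta$ within $\varepsilon$ of the ramp on the $\delta$-neighborhood of $V$. The choice $\varepsilon=\kappa$ proves the first claim. If $\phi$ is continuous, choose $\varepsilon<(b-a)/2$ so that changing each entry of a window in $\{a,b\}^n$ by at most $\varepsilon$ changes $\phi$ by less than $\delta$. By induction, the undisturbed solution started on the periodic sequence stays within $\varepsilon$ of it.
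\end{IEEEproof}

\begin{remark}
For $\theta<M$, part (i) forces a mean volatility of at least $2\kappa/(n(1-\theta/M))$. When $n=1$ this equals the upper bound $2\kappa/(1-\theta)$ in \cite[Theorem 3]{RDM}. The number $2^n-1$ also limits linear weights tuned to a single known slope, through the coefficient estimate in the proof of \cite[Lemma 1]{DKKS}.
\end{remark}

Persistence shows that the threshold $2^n-1$ is exact for $n=1$. It is also exact for $n=2$. The weights below are the locally optimal ones of \cite{DKKS}, and the proof is a multiplier argument in the manner of \cite{ZF}.

\begin{proposition}\label{prop:two}
The predictor $s_{t+1}=\frac23d_t+\frac13d_{t-1}$ stabilizes $\mathcal F_\theta$ for every $0<\theta<3$.
\end{proposition}

\begin{IEEEproof}
Translate so that $\bar d=0$. Put $f=-F$, $w(s)=3s-f(s)$, $\varepsilon=3/\theta-1$ and $\Psi(s)=\int_0^sw\dot f$. Since $w-\varepsilon f$ and $f$ are nondecreasing,
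\[
\Psi(s)\geq\tfrac\varepsilon2f(s)^2,\qquad
\Psi(s)-\Psi(s')\leq w(s)\big(f(s)-f(s')\big)-\tfrac\varepsilon2\big(f(s)-f(s')\big)^2.
\]
Let $y_t=-d_t$ and $g_t=y_t+y_{t-1}$. Then $w(s_t)=-(g_t+g_{t-1})$ and $y_t-y_{t-2}=g_t-g_{t-1}$. Hence $W_t=g_t^2+\Psi(s_t)+\Psi(s_{t-1})$ satisfies
\[
W_t-W_{t-1}\leq-\tfrac\varepsilon2(y_t-y_{t-2})^2,\qquad t\geq3.
\]
This gives Lyapunov stability and $y_t-y_{t-2}\to0$. It follows that $3(s_t-s_{t-1})=y_t-y_{t-1}+o(1)$. As $|y_t-y_{t-1}|\leq\theta|s_t-s_{t-1}|$ and $\theta<3$, we get $y_t-y_{t-1}\to0$, and so $s_t+y_t\to0$. Since $s_ty_t\geq0$, both terms tend to zero.
\end{IEEEproof}

\section{Predictors with Logarithmic Memory}\label{sec:upper}

The clearing point lies between a forecast and the undisturbed response to it, so it can be located by bisection. After slightly more than $\log_2\theta$ steps, the responses at the two ends of the remaining interval enclose $\bar d$ more tightly than the original interval did. These responses are demands, so they enter the window and can seed the next bisection. The predictor can recompute its own forecasts if it knows when the current bisection began. The main task is to make that time legible in the window, for every demand curve and from every initial condition.

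Throughout this section $\theta\geq1$, $K=1+\theta$ and $\eta=K\kappa$. Our predictors commute with translations, so we take $\bar d=0$ in the analysis. Their forecasts always lie between the smallest and the largest entry of the window.

\subsection{Coded Search}

Every solution of (\ref{eq:loop}) with $F\in\mathcal F_\theta$ satisfies
\begin{equation}
d_t-\bar d=-k_t(s_t-\bar d)+u_t,\qquad k_t\in[0,\theta],\quad|u_t|\leq\kappa.\label{eq:sector}
\end{equation}
Call $t$ a \emph{plus time} if $s_t\leq\kappa$, and a \emph{minus time} if $s_t\geq-\kappa$. Then $d_t\geq-\eta$ at plus times and $d_t\leq\eta$ at minus times. A \emph{frame} is an interval $[A,B]$ with $A<B$. It is \emph{valid} if $A\leq\eta$ and $B\geq-\eta$. For a procedure started at time $r$, \emph{step} $e$ means time $r+e$.

\begin{definition}
\textbf{Search:} Let $[A,B]$ be a frame and $\mathcal C\subset\{-,+\}^m$ a nonempty code. Steps $1$ and $2$ forecast $B$ and $A$. Divide
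\[
I_\emptyset=[\min\{A,d_{r+2}\},\,\max\{B,d_{r+1}\}]
\]
into $|\mathcal C|$ equal closed cells. Label them from left to right by the codewords in lexicographic order, with $-$ before $+$. Let $I_\sigma$ be the union of the cells whose labels begin with $\sigma$. Starting from the empty word, each of the steps $3,\dots,m+2$ appends a letter to $\sigma$:
\begin{itemize}
\item If $I_{\sigma-}$ and $I_{\sigma+}$ are both nonempty, forecast their common endpoint. Append $+$ if the response exceeds the forecast, and $-$ otherwise.
\item If $I_{\sigma-}$ is empty, forecast the left endpoint of $I_\sigma$ and append $+$.
\item If $I_{\sigma+}$ is empty, forecast the right endpoint of $I_\sigma$ and append $-$.
\end{itemize}
The search ends with a codeword and its \emph{final cell}.
\end{definition}

Each forecast of the search is a function of the frame and of the demands since $r$.

\begin{lemma}\label{lem:search}
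Suppose that the search is carried out under (\ref{eq:sector}), and let $R\geq\max\{|A|,|B|,K^2\kappa\}$.
\begin{enumerate}
\item[(a)] Every interval $I_\sigma=[\ell,h]$ that is visited has $\ell\leq\kappa$ and $h\geq-\kappa$. Steps that append $+$ are plus times, and steps that append $-$ are minus times.
\item[(b)] We have $I_\emptyset\subset[-KR,KR]$. A forecast in the final cell gives $|d|\leq2\theta KR/|\mathcal C|+\eta$.
\item[(c)] If the frame is valid, then $d_{r+1}\leq K^2\kappa$ and $d_{r+2}\geq-K^2\kappa$, and the last bound improves to $2\theta R/|\mathcal C|+\eta$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Either $B>0$ or $d_{r+1}\geq-\kappa$, and either $A<0$ or $d_{r+2}\leq\kappa$. This proves the endpoint bounds for $I_\emptyset$. By (\ref{eq:sector}), $d_t>s_t$ implies $s_t\leq\kappa$, and $d_t\leq s_t$ implies $s_t\geq-\kappa$. Part (a) follows by induction.

The first two responses have modulus at most $\theta R+\kappa\leq KR$. By (a), each point of the final cell has modulus at most $\kappa$ plus the length of the cell. This gives (b). For a valid frame, $d_{r+1}$ and $-d_{r+2}$ are at most $\theta\eta+\kappa\leq K^2\kappa$. Thus $I_\emptyset\subset[-R,R]$, which gives (c).
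\end{IEEEproof}

\subsection{Stability Analysis}

\begin{theorem}\label{thm:exact}
For every $\theta\geq1$ there are a predictor with memory $n=\lceil\log_2\theta\rceil+76$ and a constant $C_\theta$ such that, for every $F\in\mathcal F_\theta$, every initial window and $u\equiv0$,
\[
|d_t-\bar d|\leq C_\theta\,2^{-t/(2n)}E,\qquad t\geq1.
\]
\end{theorem}

We first define the predictor and prove two lemmas. In this subsection $\kappa=0$. Put $m=\lceil\log_2\theta\rceil+11$, so that $n=m+65$.

\subsubsection{The code}
Let $\mathcal C$ consist of the words that contain the block $++-$ within each of the position intervals
\begin{equation}
[k,\,2k+20],\qquad[m-2k-20,\,m-k],\qquad k\geq0,\label{eq:intervals}
\end{equation}
that lie in $[1,m]$. The number $g(L)$ of words of length $L$ avoiding this block satisfies $g(L)=g(L-1)+g(L-2)+1$, with $g(0)=1$ and $g(1)=2$. Hence $g(L)<2(1.62)^L$. The fraction of excluded words is at most $4\sum_{L\geq21}(0.81)^L<1/2$, so $|\mathcal C|\geq4\theta$.

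\subsubsection{Breaks and flags}
A time $t$ is a \emph{break} if
\[
d_t\neq d_{t-1}\quad\text{and}\quad(d_t-d_{t-1})(d_{t-1}-d_{t-2})\geq0.
\]
The window at time $t$ determines which of the times $t-n+3,\dots,t$ are breaks. We call these times \emph{visible}. Since $F$ is nonincreasing,
\begin{equation}
s_{t-1}=d_{t-2}\ \text{ and }\ s_t=d_{t-1}\quad\Longrightarrow\quad t\text{ is not a break}.\label{eq:nobreak}
\end{equation}

A \emph{flag} is a block of fourteen consecutive demands of the form
\[
x\,y\,z\,x\,y\,z\,x\ \ x\,y\,z\,x\,y\,z\,x,\qquad x,y,z\text{ distinct}.
\]
Its frame is the interval between $x$ and $y$. Flags have three properties.
\begin{enumerate}
\item[(F1)] One of the positions $3,4,5$ is a break, since one of $xyz$, $yzx$, $zxy$ is monotone.
\item[(F2)] Two flags cannot end at a distance between $1$ and $6$, since the only equal neighbors in a flag are the middle two.
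\item[(F3)] Among the first five entries, one lies strictly between two later ones. The same holds for the last five.
\end{enumerate}

\subsubsection{The predictor}
A \emph{round} begins with a search, which yields a final cell $[\ell,h]$. Steps $m+3$ and $m+4$ forecast $\ell$ and $h$. Call the responses $x$ and $y$. Steps $m+5$ and $m+6$ forecast $x$ and $y$. If one of these two steps returns a value outside $\{x,y\}$, let $z$ be the first such value. Steps $m+7,\dots,m+20$ then repeat the forecasts that produced $x,y,z$, in the order of a flag. If there is no such $z$, the round is \emph{trapped}. All remaining steps of a round use persistence.

At time $t$, the forecast $s_{t+1}$ is given by the first applicable rule.
\begin{enumerate}
\item[(R1)] If the window contains a flag, continue the round started at the end of the latest flag, with the frame of that flag.
\item[(R2)] If no break is visible, set $s_{t+1}=d_{t-1}$.
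\item[(R3)] Let $r$ be the first visible break, $i$ the number of visible times before $r$, and $j$ the number of visible times after the last break. If $i\geq j+2$, continue the round started at $r$ with the frame between $d_{r-1}$ and $d_r$. Otherwise use persistence.
\end{enumerate}
To continue a round means to compute its next forecast from its frame and the recorded demands, whether or not its earlier forecasts were actually issued. The rules thus define a function of the window alone.

Call $r\geq0$ a \emph{flag start} if a flag ends at $r$, and a \emph{break start} if $r$ is the only break visible at time $r$. The market is \emph{at rest} if all later demands are zero.

\begin{lemma}\label{lem:start}
If no break is visible at time $t\geq0$, then the market is at rest or one of $t+1,t+2,t+3$ is a break start. From any initial window, a start or rest is reached by time $n(n+3)+3$.
\end{lemma}

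\begin{IEEEproof}
By (F1), rule (R2) applies as long as no break is visible, and the first break to appear is a start. Suppose that none of $t+1,t+2,t+3$ is a break. Then $d_{t+k}=F(d_{t+k-2})$ for $k=1,2,3$. Put $\delta_k=d_{t+k}-d_{t+k-1}$. If $\delta_2\neq0$, the absence of breaks gives $\delta_2\delta_1<0$ and $\delta_1\delta_0<0$. Thus $\delta_2\delta_0>0$, contrary to the monotonicity of $F$. So $\delta_2=0$, and then $\delta_3=0$. Therefore $d_{t+1}=F(d_{t+1})=0$, and (R2) keeps the demand at zero.

For the second claim, put $T_0=n(n+3)$. Suppose that no flag ends in $[0,T_0]$ and that a break is visible at every time in this interval. Then only (R3) is used during $[n,T_0]$.

Let $t_0\geq n$, and assume that each break in $[t_0,T_0]$ is directly preceded by at most $\Lambda$ non-breaks. Consider a break $t\in[t_0+n,T_0]$. By (\ref{eq:nobreak}), the test $i\geq j+2$ succeeded at time $t-2$ or $t-1$. At that time $i\leq\Lambda$. Hence $t$ is directly preceded by at most $j+1\leq\Lambda-1$ non-breaks.

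The assumption holds with $t_0=\Lambda=n$. After $n+1$ repetitions we find that $[n(n+2),T_0]$ contains no break. This is a contradiction, and the first claim completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:round}
After a start $r$, the demands are those of the round started at $r$, through step $m+6$ if it is trapped and through step $m+20$ otherwise. Within $2n$ steps the market is at rest or reaches a start with frame $[y,x]$. Until then, all forecasts lie in $I_\emptyset\cup\{x,y\}$.
\end{lemma}

\begin{IEEEproof}
We examine the demands obtained by following the round, and check that the rules reproduce them. By Lemma \ref{lem:search}, $y\leq0\leq x$. If $x=y$, both vanish and the round is trapped. An untrapped round therefore completes a flag at step $m+20$.

The response at a $+$ step of the search is at least every later response through step $m+4$. The response at a $-$ step is at most every such response. Hence, within steps $3,\dots,m+4$, no demand lies strictly between two later ones. Moreover, a block $++-$ has responses $v_1\geq v_2\geq0\geq v_3$, so it ends in a break unless $v_2=v_3=0$. In this \emph{null case}, $F$ vanishes on the current interval, all later responses of the round are zero, and there are no later breaks.

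\emph{No flag ends early.} Suppose that a flag ends at step $e\geq1$. For $e\leq6$, this contradicts (F2) after a flag start and (F1) after a break start. For $7\leq e\leq m+13$, its first five or its last five entries lie in steps $3,\dots,m+4$, contrary to (F3). In an untrapped round, (F2) excludes $m+14\leq e\leq m+19$. In a trapped round, $F$ maps $\{x,y\}$ into itself, so no later flag can form while the forecasts stay in this set.

\emph{The round is followed.} After a flag start, the flag stays in the window through step $n-14>m+20$, and (R1) applies. After a break start, the window contains no earlier flag, by (F1). At step $e\leq m+19$, rule (R3) then sees $r$ as the first break, with $i=m+62-e$. Until the null case occurs, the second family in (\ref{eq:intervals}), with $k=m+2-e$, gives
\[
j\leq m+24-e\qquad(e\leq m+2).
\]
If that interval does not fit in $[1,m]$, the same bound follows from $j\leq e$. For $m+2<e\leq m+19$ we consequently have $j\leq39$ and $i\geq43$. Thus $i\geq j+2$ throughout. Once the null case occurs, both branches of (R3) produce the response zero.

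An untrapped round now ends in a flag start with frame $[y,x]$, as claimed.

\emph{A trapped round is not interrupted.} We show by induction that persistence is used from step $m+7$ until no break is visible. Consider step $e\geq m+6$. By the induction hypothesis and (\ref{eq:nobreak}), no break has occurred after step $m+7$. While the initial flag is in the window, or the initial break of a break start is visible, the rules prescribe persistence.

Otherwise, the first visible step $a=e-n+3$ satisfies $a\geq-10$. Put $k=\max\{a,1\}\leq a+11$. The first visible break, if there is one, occurs by step $2k+26$. Indeed, if $2k+20\leq m$, the first family in (\ref{eq:intervals}) supplies a visible block $++-$ by step $2k+22$, which ends in a break or is followed by none. If $2k+20>m$, then $m+7\leq2k+26$. Therefore
\[
i\leq2k+26-a\leq a+48,\qquad j\geq e-m-7=a+55,
\]
and (R3) chooses persistence.

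By step $m+n+5$ no break is visible. Rule (R2) keeps the demands in $\{x,y\}$. By Lemma \ref{lem:start}, rest or a break start with frame $[y,x]$ follows by step $m+n+8\leq2n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:exact}]
Since forecasts lie in the range of the window, $|d_t|\leq\theta^tE$. By Lemma \ref{lem:start}, the error is at most $\theta^{n(n+3)+3}E$ until the first start or rest. Lemma \ref{lem:round} then gives successive starts at most $2n$ apart, unless the market comes to rest. Let $R_0,R_1,\dots$ be the values of $\max\{|A|,|B|\}$ for their frames. All frames but the first contain zero and are valid. As $|\mathcal C|\geq4\theta$, Lemma \ref{lem:search} gives $R_1\leq KR_0/2$ and $R_{k+1}\leq R_k/2$ for $k\geq1$. During the $k$-th round, $|s_t|\leq KR_k$ and $|d_t|\leq K^2R_k$. The stated bound follows.
\end{IEEEproof}

\begin{corollary}\label{cor:main}
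\textbf{Minimal Memory:} For every $\theta\geq1$,
\[
\log_2(1+\theta)<N(\theta)\leq\lceil\log_2\theta\rceil+76.
\]
Moreover, $N(\theta)=2$ exactly when $1\leq\theta<3$.
\end{corollary}

\begin{IEEEproof}
Combine Theorems \ref{thm:lower} and \ref{thm:exact} with Proposition \ref{prop:two}.
\end{IEEEproof}

\subsection{Robustness Analysis}

Flags require equal prices to produce exactly equal demands. The next predictor relies only on (\ref{eq:sector}). It therefore allows disturbances, and a demand curve that changes at every step around the same clearing point.

\begin{theorem}\label{thm:robust}
Let $\theta\geq1$, let $m$ be the least even integer with $m\geq\log_2\theta+8$, and put $p=\lceil\log_2m\rceil+5$. There is a predictor with memory
\[
n=m+4p+1\leq\log_2\theta+4\log_2(\log_2\theta+10)+35
\]
such that, for all $\bar d$, all $\kappa\geq0$, all initial windows and all responses satisfying (\ref{eq:sector}),
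\begin{equation}
|d_t-\bar d|\leq C\big(2^{-t/n}E+\kappa\big),\qquad C=32(1+\theta)^{2p+7}.\label{eq:iss}
\end{equation}
The predictor does not depend on $\kappa$.
\end{theorem}

\subsubsection{The code}
Let $\mathcal C$ now consist of the words that begin and end with $-+$, and have no $p-2$ equal letters in positions $i,i+2,i+4,\dots$. Choose the $m-4$ free letters uniformly at random. There are fewer than $m$ such progressions, and each is constant with probability at most $2^{4-p}\leq1/(2m)$. Hence $|\mathcal C|\geq2^{m-5}\geq8\theta$.

\subsubsection{The predictor}
The \emph{low times} of $r$ are $r,r-2,\dots,r-2p+2$. Its \emph{high times} are $r-1,r-3,\dots,r-2p+1$. Let $A_r$ be the largest demand at a low time, and $B_r$ the smallest demand at a high time. We call $r$ \emph{marked} if $A_r<B_r$, in which case
\begin{equation}
d_r\leq A_r<B_r\leq d_{r-1}.\label{eq:inside}
\end{equation}

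A round now has $T=m+2+2p$ steps. It begins with a search on $[A_r,B_r]$. Step $m+3$ forecasts the left endpoint of the final cell. Each later step forecasts the point of that cell nearest to the preceding demand.

At time $t$, the predictor continues the round started at the latest marked time in $[t-T+1,t]$. If there is none, it uses persistence. This requires $T+2p-1=n$ demands.

\subsubsection{Analysis}
Put $\Delta=K^{2p+2}\kappa$ and $R_r=\max\{|A_r|,|B_r|,\Delta\}$. Call a time \emph{quiet} if $|d_t|\leq\eta$. Call it \emph{passive} if $s_t$ is $d_{t-1}$, or the projection of $d_{t-1}$ on an interval $[\ell,h]$ with $\ell\leq\kappa$ and $h\geq-\kappa$. At a passive time,
\begin{equation}
|d_t|\leq K\max\{|d_{t-1}|,\kappa\}.\label{eq:passive}
\end{equation}
A passive time is a minus time if $d_{t-1}>\eta$, and a plus time if $d_{t-1}<-\eta$. Along passive times that are not quiet, the demands therefore alternate in sign. It follows that any $2p+1$ consecutive passive times include a quiet or a marked one. Together with (\ref{eq:passive}) and (\ref{eq:inside}), this proves the following fact.
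\begin{enumerate}
\item[(Q)] Suppose that $q$ is quiet and that all later times are passive, up to and including the next marked time $r'\leq\infty$. Then $|d_t|\leq\Delta$ for $q\leq t\leq r'$, and $R_{r'}=\Delta$ if $r'$ is finite.
\end{enumerate}

\begin{lemma}\label{lem:trans}
Let $r\geq0$ be marked, and let $r'\leq\infty$ be the next marked time. For $r<t\leq r'$ we have $|d_t|\leq K^2R_r$, and $|d_t|\leq\Delta$ if also $t>r+T$. If $r'$ is finite, one of the following holds.
\begin{itemize}
\item \emph{Reset:} $R_{r'}=\Delta$.
\item \emph{Slide:} $r'=r+2$ and $R_{r'}\leq KR_r$.
\item \emph{Completion:} $r'=r+T$, the new frame is valid, and $R_{r'}\leq KR_r$. If the old frame is valid, then $R_{r'}\leq\max\{R_r/2,\Delta\}$.
\end{itemize}
A slide from a valid frame is a reset. So is the second of two consecutive slides.
\end{lemma}

\begin{IEEEproof}
The forecasts of the round lie in $I_\emptyset\subset[-KR_r,KR_r]$, so its responses are bounded by $K^2R_r$. Step $m+3$, if reached, is a plus time, and the later steps up to $r'$ are passive. Until a quiet time has occurred, they are alternately minus and plus times. If the steps $m+3,\dots,T$ are all reached and none is quiet, then $r+T$ is marked.

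Suppose first that $[r+m+3,r')$ contains a quiet time. The earliest one is then at most $r+T$, and (Q) gives the stated bounds and a reset.

Otherwise $e=r'-r\leq T$. If $e=2$, then (\ref{eq:inside}) shows that we have a slide. If $e=T$, all low times of $r'$ are minus times and all its high times are plus times, so the new frame is valid. The bounds for a completion follow from (\ref{eq:inside}) and Lemma \ref{lem:search}, since $|\mathcal C|\geq8\theta$ and $\eta\leq\Delta/4$.

An odd value $e\leq2p-3$ is impossible. In that case $r-1$ would be a low time of $r'$ and $r$ a high time, whereas $d_{r-1}>d_r$. In all remaining cases, some low time of $r'$ is a plus time and some high time is a minus time:
\begin{itemize}
\item For even $e$ with $4\leq e\leq2p+2$, use steps $4$ and $3$.
\item For even $e$ with $m+2\leq e\leq T-2$, use steps $m+2$ and $m+1$.
\item For odd $e\geq m+5$, use steps $e$ and $e-1$.
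\item In every other case $2p-1\leq e\leq m+3$. Then the low times and the high times each contain a progression of $p-2$ of the steps $3,\dots,m+2$. By the choice of the code, both letters occur in each.
\end{itemize}
Hence $-\eta\leq A_{r'}<B_{r'}\leq\eta$, which is a reset.

A slide from a valid frame is a reset by Lemma \ref{lem:search}(c) and (\ref{eq:inside}). Finally, suppose that $r$, $r+2$ and $r+4$ are consecutive marked times. If $B_r\geq0$, then $r+1$ is a minus time and $s_{r+4}=A_{r+2}<d_{r+1}\leq\kappa$, so $r+4$ is a plus time. Otherwise $A_r<0$. Then $r+2$ is a plus time and $s_{r+3}=B_{r+2}>d_{r+2}\geq-\kappa$, so $r+3$ is a minus time. In both cases $R_{r+4}=\Delta$, as above.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:robust}]
Let $r_0<r_1<\cdots$ be the nonnegative marked times, with $r_0=\infty$ if there are none. By Lemma \ref{lem:trans}, a sequence of transitions without resets consists of at most one slide followed by completions. Its first two transitions multiply $R$ by at most $K$ each, and each later one halves it, down to $\Delta$. Thus $R_{r_k}\leq\max\{4K^22^{-k}R_{r_0},\Delta\}$ before the first reset, and $R_{r_k}\leq4K^2\Delta$ afterwards. Transitions other than resets last at most $T$ steps. The lemma therefore gives
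\begin{equation}
|d_t|\leq8K^4\max\{2^{-(t-r_0)/T}R_{r_0},\Delta\},\qquad t>r_0.\label{eq:after}
\end{equation}

It remains to bound the initial phase. Put $\hat E=\max\{E,\kappa\}$. The initial window may show a round that started at a negative time. The endpoints of its interval $I_\emptyset$ are initial demands, or responses to forecasts equal to initial demands. Its responses are therefore bounded by $K^2\hat E$, and it ends before time $T$. All later times up to $r_0$ are passive.

Hence, by time $T+2p\leq2T$, we reach either $r_0$ or a quiet passive time. Until then $|d_t|\leq K^{2p+3}\hat E$, by (\ref{eq:passive}). If a quiet passive time precedes $r_0$, then (Q) bounds the demands by $\Delta$ up to $r_0$, and $R_{r_0}=\Delta$ when $r_0$ is finite. Otherwise $r_0\leq2T$ and $R_{r_0}\leq K^{2p+3}\hat E$. In both cases (\ref{eq:after}) and $T\leq n$ yield (\ref{eq:iss}).
\end{IEEEproof}

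\subsection{Volatility}

\begin{corollary}\label{cor:vol}
\textbf{Volatility:} For every $F\in\mathcal F_\theta$, the predictor of Theorem \ref{thm:robust} gives
\[
\overline{\mathcal V}(d)\leq2C\kappa,\qquad\overline{\mathcal V}(s)\leq2C\kappa,
\]
and both aggregate volatilities are finite when $\kappa=0$. Conversely, let $n<\log_2(1+\theta)$. For every predictor with memory $n$ and every $\kappa>0$, the supremum of $\overline{\mathcal V}(d)$ over regular $F\in\mathcal F_\theta$, initial windows and disturbances bounded by $\kappa$ is infinite.
\end{corollary}

\begin{IEEEproof}
The first part follows from (\ref{eq:iss}), since each forecast lies in the range of the window. The second is Theorem \ref{thm:lower}(ii), with $b-a$ arbitrarily large.
\end{IEEEproof}

If the price-elasticity of supply is at least $\epsilon>0$, the log-scaled mean volatility of the price is at most $\overline{\mathcal V}(s)/\epsilon$.

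\section{Discussion}\label{sec:disc}

The results concern predictors that read demands only, as in \cite{RDM}. An operator that also stores its last forecast can use adaptive expectations \cite{Nerlove}. The rule $s_{t+1}=(\theta s_t+d_t)/(1+\theta)$ makes the undisturbed loop a contraction for every $F\in\mathcal F_\theta$. Corollary \ref{cor:main} thus measures what that one stored number is worth for stability: about $\log_2\theta$ observations of demand.

Short memory has a cost in transients, for every predictor. Let $\sigma_j$ be the forecast when the latest $j$ demands equal $\kappa>0$ and the others are zero. Since $\sigma_0=0$ and $\sigma_n=\kappa$, some $j\geq1$ has $\sigma_j\geq\mu+\kappa/n$, where $\mu=\max_{i<j}\sigma_i\geq0$. Take $F(s)=-\theta\max\{s-\mu,0\}$, the zero initial window, and $u\equiv\kappa$. Then $d_1=\dots=d_j=\kappa$ and $d_{j+1}\leq\kappa(1-\theta/n)$. Any bound of the form (\ref{eq:iss}) must therefore have $C\geq\theta/n-1$. Stability needs logarithmic memory, but a peak gain independent of $\theta$ needs memory of order at least $\theta$.

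We have not optimized the constants. The memory in Theorem \ref{thm:exact} falls below the requirement from (\ref{eq:linear}) only when $\theta$ is a few thousand, and the gain in Theorem \ref{thm:robust} is $\theta^{O(\log\log\theta)}$. The two constructions locate the limit of the architecture, and are not proposed as operating rules.

\section{Conclusions and Future Work}\label{sec:concl}

On a single bus with nonincreasing demand, the largest relative price-elasticity that a window of $n$ demands can stabilize is of order $2^n$. The quadratic limit known for linear predictors is thus a consequence of their smoothness. Bounded disturbances and time-varying elasticity do not change the leading term $\log_2\theta$ of the required memory. We do not know whether the threshold equals $2^n-1$ for $n\geq3$, whether disturbances make the $\log\log\theta$ term necessary, or whether a continuous predictor can work with logarithmic memory.

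\end{document}
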